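\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\paragraph}[1]{\medskip\noindent\emph{#1}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ed}{\mathrm E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\pset}{\mathcal P[0,1]}
\newcommand{\Kinf}{\mathcal K_{\inf}}
\newcommand{\Kw}{\mathcal K_{\mathrm w}}
\newcommand{\Kcl}{\mathcal K_{\mathrm{cl}}}
\newcommand{\UM}{U^{\mathrm M}}
\newcommand{\on}{^{\otimes n}}
\newcommand{\dd}{\,\mathrm d}

\title{Duel-Switch: When Are Distribution-Dependent and Distribution-Free Optimality Compatible in Stochastic Bandits?}
\author{Claude}
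\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$--armed stochastic bandits whose reward distributions lie in a known model $\cD$ of distributions over $[0,1]$. Garivier, Hadiji, M\'enard and Stoltz proved that when $\cD$ contains all such distributions, one strategy can have both a worst-case regret of order $\sqrt{KT}$ and the optimal number $(\ln T)/\Kinf$ of sub-optimal pulls. We determine when this remains true for other models. For every model of finite entropy, with no closedness, convexity or continuity assumption, the two guarantees are compatible if and only if the second is attainable on its own and $\Kinf\le 2\Kw$. Here $\Kw$ is a testing exponent in which each error is weighted by the gap it causes. The inequality can fail: in some models each guarantee is attainable but no strategy has both. We then compute, up to $o(\ln T)$, the least number of sub-optimal pulls compatible with the worst-case guarantee. One anytime strategy attains it at all problems of the model, with regret at most $(K-1)+13\sqrt{KT}$. If the worst-case guarantee is required over all distributions on $[0,1]$, the entropy assumption is not needed.
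\end{abstract}

\noindent\textbf{Keywords:} stochastic bandits, asymptotic optimality, minimax regret, composite testing, index policies

\section{Introduction, Earlier Work, and Contributions}

In a stochastic bandit problem, a player repeatedly pulls one of $K$ arms and collects a reward drawn from the unknown distribution of that arm. The player knows only a model $\cD$ that contains these distributions. The regret is the expected shortfall with respect to always pulling an arm of largest mean.

Two benchmarks have shaped the subject. The first is due to Lai and Robbins \cite{LR} and Burnetas and Katehakis \cite{BK}. A strategy that learns quickly on the whole model must pull each sub-optimal arm about $(\ln T)/\Kinf$ times in $T$ rounds, where $\Kinf$ is an infimum of Kullback-Leibler divergences over $\cD$. The second is the worst-case regret, of order $\sqrt{KT}$ for rewards in $[0,1]$ \cite{ACFS,AB}. A strategy that meets both is called bi-optimal. Such strategies have been built one model at a time, and the successes suggest that the second benchmark can always be met at no cost for the first. We show that this is false, and we compute the cost.

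\subsection{Literature Review}

\paragraph{Distribution-free bounds.}
The order $\sqrt{KT}$ was reached by the MOSS strategy of Audibert and Bubeck \cite{AB}, and without knowledge of $T$ by Degenne and Perchet \cite{DP}. These bounds hold in every model over $[0,1]$.

\paragraph{Distribution-dependent bounds.}
The constant $1/\Kinf$ is attained in exponential families \cite{LR,CGMMS}, for bounded rewards \cite{HT}, under moment constraints \cite{AJK}, and in models where the empirical $\Kinf$ concentrates well \cite{PA}. The recent preprint \cite{eval} characterizes, through asymptotic e-values, the models in which this constant is attainable. Our question begins at that point: when the constant is attainable, can a worst-case guarantee be added?

\paragraph{Both bounds at once.}
Bi-optimal strategies were given by M\'enard and Garivier \cite{MG} for one-dimensional exponential families, and by Lattimore \cite{Lat} and Jin et al.\ \cite{MOTS} for Gaussian rewards. The closest work to ours is that of Garivier, Hadiji, M\'enard and Stoltz \cite{GHMS}. Their KL-UCB-Switch is bi-optimal for the model $\pset$ of all distributions over $[0,1]$. Its regret is at most $(K-1)+23\sqrt{KT}$ for a known horizon and $(K-1)+44\sqrt{KT}$ otherwise.

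Our \emph{main contribution} is to replace this theorem about one model by a necessary and sufficient condition on the model (Theorem~\ref{th:criterion}). The condition follows from upper and lower bounds that match whether or not bi-optimality holds (Theorems~\ref{th:free}--\ref{th:lower}). It is met by all weakly closed convex models, in particular by $\pset$, and by all models on a finite alphabet. It fails in some simple countable models (Proposition~\ref{prop:examples}). To our knowledge, these are the first examples in which the two benchmarks can be met separately but not together. Our distribution-dependent results concern the first order, and we do not sharpen the second-order terms of \cite{GHMS}.

\paragraph{Composite testing.}
Ram and Ramdas \cite{RRa} showed that the best error exponent against a composite i.i.d.\ null can be smaller than $\Kinf$, for instance when the null oscillates, and that the two agree for weakly compact nulls. See \cite{RRb,Ram} for attainment at all alternatives simultaneously, and \cite{DS} for sequential testing and bandit identification. Our negative examples rest on this phenomenon. However, their exponent does not give the right criterion for regret (Section~\ref{sec:weight}), and we need a weighted one. A \emph{second contribution} is an upper confidence bound that attains the weighted exponent at all distributions of finite entropy and all thresholds at once.

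\subsection{Organization of the Article}

Section~\ref{sec:results} describes the strategy and states the results. Section~\ref{sec:tools} collects standard tools. Sections~\ref{sec:free} and~\ref{sec:dep} prove the two upper bounds, and Section~\ref{sec:lower} proves the lower bound and the criterion. Section~\ref{sec:reflections} discusses the form and the limits of the results. The appendices construct the two-armed strategies used as inputs and work out the examples.

\section{Setting and Main Results}\label{sec:results}

A model is any non-empty set $\cD\subseteq\pset$. A bandit problem in $\cD$ is a vector $(\nu_1,\dots,\nu_K)\in\cD^K$, with $K\ge2$. The $n$--th pull of arm $a$ returns $X_{a,n}$. These variables are independent, $X_{a,n}$ has law $\nu_a$, and $\hat\mu_{a,n}$ is the average of $X_{a,1},\dots,X_{a,n}$. Strategies do not know the horizon and may use an independent random seed. Let $A_t$ be the arm pulled at round $t$ and $N_a(t)$ the number of pulls of $a$ up to that round. Writing $\Ed(\nu)$ for the mean of $\nu$, we set
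\[
\mu_a=\Ed(\nu_a),\qquad \mu^\star=\max_a\mu_a,\qquad \Delta_a=\mu^\star-\mu_a,\qquad R_T=\sum_{a=1}^K\Delta_a\,\E[N_a(T)],
\]
and we fix an optimal arm $a^\star$.

\paragraph{The classical lower bound.}
Let $\cD_{>x}=\{\nu'\in\cD:\Ed(\nu')>x\}$ and
\[
\Kinf^{\cD}(\nu,x)=\inf\bigl\{\KL(\nu,\nu'):\nu'\in\cD_{>x}\bigr\},
\]
with $\inf\emptyset=+\infty$ and $1/\infty=0$. A strategy is \emph{uniformly fast convergent} on $\cD$ if $\E[N_a(T)]=o(T^\alpha)$ for all $\alpha>0$, all problems in $\cD$ and all sub-optimal arms $a$. Such a strategy satisfies $\liminf\E[N_a(T)]/\ln T\ge1/\Kinf^\cD(\nu_a,\mu^\star)$, see \cite{LR,BK}. A strategy is \emph{optimal on $\cD$} if, for all problems in $\cD$ and all sub-optimal arms,
\[
\limsup_{T\to\infty}\frac{\E[N_a(T)]}{\ln T}\le\frac1{\Kinf^\cD(\nu_a,\mu^\star)}.
\]
We call $\cD$ \emph{attainable} if some two-armed strategy is optimal on $\cD$. A pair $(\nu,x)$ is \emph{relevant} for $\cD$ if $\nu\in\cD$, $x>\Ed(\nu)$, and $x$ is the mean of an element of $\cD$.

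\paragraph{Bi-optimality.}
We allow the worst-case guarantee to be required on a larger model $\cM$, so that throughout
\[
\cD\subseteq\cM\subseteq\pset .
\]
The main cases are $\cM=\cD$ and $\cM=\pset$. We say that \emph{bi-optimality holds for $(\cD,\cM)$} if there is a constant $C$ such that, for each $K$, some strategy is optimal on $\cD$ and has $R_T\le C\sqrt{KT}$ for all $T$ and all problems in $\cM$. The result of \cite{GHMS} is the case $\cD=\cM=\pset$.

\subsection{Tests with Gap-Weighted Errors}

Suppose that we declare ``the mean is at most $x$'' whenever an $n$--sample falls in a Borel set $S\subseteq[0,1]^n$. We define the risk of $S$, and the best miss probability at a given risk, by
\[
r_x(S)=\sup_{\nu'\in\cM}\bigl(\Ed(\nu')-x\bigr)^+\,(\nu')\on(S),
\qquad
\beta_n(\nu,x,\delta)=\inf\bigl\{\nu\on(S^c):r_x(S)\le\delta\bigr\}.
\]
The risk is subadditive in $S$ and non-increasing in $x$. The quantity $\beta_n$ is non-increasing in $n$ and in $\delta$. Our results are stated in terms of
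\begin{align}
\Kw(\nu,x)&=\sup\bigl\{c\ge0:\ \beta_n(\nu,x,e^{-cn})\to0\text{ as }n\to\infty\bigr\},\label{eq:Kw}\\
\Psi_T(\nu,x)&=\kappa\ln T+\sum_{n>\kappa\ln T}\beta_n\bigl(\nu,x,T^{-1/2}\bigr),
\qquad\text{where }\kappa=\frac1{\Kinf^\cD(\nu,x)}.\label{eq:Psi}
\end{align}
Let $\Kcl(\nu,x)$ be the infimum of $\KL(\nu,\cdot)$ over the weak closure of $\cM_{>x}$. We check in Section~\ref{sec:KL} that for $x>\Ed(\nu)$,
\begin{equation}\label{eq:chain}
2\bigl(x-\Ed(\nu)\bigr)^2\le\Kcl(\nu,x)\le\Kw(\nu,x)\le\Kinf^\cM(\nu,x)\le\Kinf^\cD(\nu,x).
\end{equation}
We call $\cM$ \emph{regular} if $\Kcl=\Kinf^\cM$ at all its relevant pairs.

We say that $\cD$ has \emph{finite entropy} if some $Q\in\pset$ satisfies $\KL(\nu,Q)<\infty$ for all $\nu\in\cD$. No uniform bound is required. Every countable model has finite entropy, and so does every set of Lebesgue densities $f$ with $\int f\ln f<\infty$.

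\subsection{The Duel-Switch Strategy}\label{sec:algo}

The inputs are the model $\cM$, a reference distribution $Q\in\pset$, and a two-armed strategy $\pi$. There are three ingredients.

\paragraph{The MOSS index.} With $\ln_+=\max\{\ln,0\}$, let
\[
w_n(s)=\sqrt{\frac{\ln_+(s/n)}{n}},\qquad \UM_a(t)=\hat\mu_{a,N_a(t)}+w_{N_a(t)}(t/K).
\]

\paragraph{An upper confidence bound obtained by bisection.}
Fix a dense sequence $(f_i)_{i\ge1}$ in the space of continuous functions on $[0,1]$, and list its finite subsets as $F_1,F_2,\dots$ Let $Q_i$ be the distribution whose $Q$--density is proportional to $e^{f_i}$. Put
\[
\overline Q_n=\sum_{i\ge1}2^{-i}Q_i\on,\qquad
B_{j,n}=\Bigl\{y\in[0,1]^n:\ \sum_{k=1}^nf(y_k)\ge0\ \text{ for all }f\in F_j\Bigr\}.
\]
For integers $n,\ell\ge1$, let $\delta_{n,\ell}=2^{-\ell/2}/(48\,\ell^3n^3)$. For each dyadic $z\in(0,1)$, choose a Borel set $S^0_{n,\ell}(z)$ that maximizes
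\begin{equation}\label{eq:objective}
S\longmapsto\overline Q_n(S)-r_z(S)/\delta_{n,\ell}
\end{equation}
to within $e^{-n}$. Let $S_{n,\ell}(z)$ be the union of $S^0_{n,\ell}(z)$ and of all sets $B_{j,n}$ with $j\le n$ and $r_z(B_{j,n})\le\delta_{n,\ell}$.

Given a sample $y\in[0,1]^n$, start from the interval $[0,1]$ and halve it $\ell$ times. At a midpoint $z$, keep the left half if $y\in S_{n,\ell}(z)$ and the right half otherwise. Let $V_{n,\ell}(y)$ be the right endpoint of the last interval. We set
\[
\ell_t=\lceil\log_2t\rceil,\qquad V_a(t)=V_{N_a(t),\ell_t}\bigl(X_{a,1},\dots,X_{a,N_a(t)}\bigr).
\]

\paragraph{Duels.}
For each ordered pair of distinct arms $(a,b)$, let $\pi^{ab}$ be a copy of $\pi$, with its own fixed seed, that plays on the sequences $(X_{a,n})_n$ and $(X_{b,n})_n$. Denote by $N_a^{ab}(t)$ and $N_b^{ab}(t)$ its numbers of pulls after $t$ of its own rounds.

After round $t$ of the real game, the \emph{leader} $L_t$ is the most pulled arm, with ties resolved by the smallest label. For $a\ne b=L_t$, replay $\pi^{ab}$ on the rewards observed so far, until it first asks for one that has not been observed. If it asks for a reward of $a$, we say that $a$ is \emph{requested}. The replay stops by its round $N_a(t)+N_b(t)+1\le t+1$, and $N_b(t)\ge t/K$. Hence
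\begin{equation}\label{eq:duel}
\begin{aligned}
a\text{ is requested}&\quad\Longrightarrow\quad N_a^{ab}(t+1)>N_a(t),\\
a\text{ is not requested}&\quad\Longrightarrow\quad N_b^{ab}(t+1)\ge(t+1)/K .
\end{aligned}
\end{equation}

\paragraph{The strategy.}
Duel-Switch pulls each arm once. For $t\ge K$, it pulls an arm $A_{t+1}$ that maximizes
\[
U_a(t)=\begin{cases}\UM_a(t)&\text{if $a$ is the leader or is requested},\\
\min\{\UM_a(t),V_a(t)\}&\text{otherwise}.\end{cases}
\]

Switching between MOSS and a sharper index is the idea of \cite{GHMS}. Comparisons with a leader go back to \cite{LR} and are central in \cite{Chan,BKM}. Feeding stored rewards to a simulated strategy is a device of \cite{JGS}. The use of a universal mixture in place of an unknown distribution comes from universal coding and testing \cite{Barron,Ziv}.

\subsection{Matching Upper and Lower Bounds}

\begin{theorem}[Distribution-free bound]\label{th:free}
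For any $\cM$, $Q$ and $\pi$, any problem in $\cM$ and any $T\ge1$, Duel-Switch satisfies
\[
R_T\le(K-1)+13\sqrt{KT}.
\]
\end{theorem}

Since also $R_T\le T$, this gives $R_T\le14\sqrt{KT}$.

\begin{theorem}[Distribution-dependent bound]\label{th:dep}
Let $\pi$ be optimal on $\cD$. For every problem in $\cD$ and every sub-optimal arm $a$, Duel-Switch satisfies
\begin{equation}\label{eq:dep1}
\limsup_{T\to\infty}\frac{\E[N_a(T)]}{\ln T}\le\max\Bigl\{\frac1{\Kinf^\cD(\nu_a,\mu^\star)},\ \frac1{2\Kcl(\nu_a,\mu^\star)}\Bigr\}.
\end{equation}
If $\KL(\nu_a,Q)<\infty$, it also satisfies
\begin{equation}\label{eq:dep2}
\E[N_a(T)]\le\Psi_T(\nu_a,\mu^\star)+o(\ln T).
\end{equation}
\end{theorem}

\begin{theorem}[Lower bound]\label{th:lower}
Consider a strategy that is uniformly fast convergent on $\cD$ and whose largest regret over the problems in $\cM$ is $O(\sqrt T)$. For every problem in $\cD$ and every sub-optimal arm $a$,
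\[
\E[N_a(T)]\ge\Psi_T(\nu_a,\mu^\star)-o(\ln T).
\]
\end{theorem}

In an attainable model of finite entropy, the sum in \eqref{eq:Psi} is therefore the price of the distribution-free guarantee, up to $o(\ln T)$.

\subsection{Which Models Admit a Bi-Optimal Strategy?}

\begin{theorem}[Criterion]\label{th:criterion}
Assume that $\cD$ has finite entropy or that $\cM$ is regular. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Bi-optimality holds for $(\cD,\cM)$.
\item[(b)] Some two-armed strategy is optimal on $\cD$ and has worst-case regret $O(\sqrt T)$ over $\cM$.
\item[(c)] The model $\cD$ is attainable, and $\Kinf^\cD(\nu,x)\le2\,\Kw(\nu,x)$ at every relevant pair of $\cD$.
\end{enumerate}
When they hold, Duel-Switch with suitable inputs is bi-optimal. The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) hold for all models.
\end{theorem}

The next proposition supplies an input $\pi$ in the cases that we use. It is included to keep the article self-contained; attainability in general is the subject of \cite{eval}.

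\begin{proposition}\label{prop:attain}
Regular models and countable models are attainable. Weakly closed convex models are regular, and so are all models supported by a fixed finite set.
\end{proposition}

\begin{corollary}\label{cor}
(i) Bi-optimality holds for $(\cD,\cD)$ whenever $\cD$ is regular.

(ii) Let $\cD$ be any attainable model and let $\cM=\pset$. With an optimal $\pi$, Duel-Switch satisfies, for all problems in $\cD$ and all sub-optimal arms,
\[
\lim_{T\to\infty}\frac{\E[N_a(T)]}{\ln T}=\max\Bigl\{\frac1{\Kinf^\cD(\nu_a,\mu^\star)},\ \frac1{2\Kinf^{\pset}(\nu_a,\mu^\star)}\Bigr\}.
\]
No strategy satisfying the assumptions of Theorem~\ref{th:lower} has a smaller lower limit at any of these problems.
\end{corollary}

Either part, applied to $\cD=\pset$, gives back the bi-optimality proved in \cite{GHMS}. Part (ii) shows that a player who keeps the worst-case guarantee over all of $\pset$ can still use a smaller model to save up to half of the exploration. The lower bound in that part is known \cite{SAE}; the new statement is that it is attained.

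The two benchmarks can conflict even when both are required on the same model.

\begin{proposition}[Incompatibility]\label{prop:examples}
Take $\cM=\cD$, and let $\eta_0$ be uniform on $[0,1/2]$. The following models are countable, hence attainable and of finite entropy.

(i) Fix $\lambda\in(0,1)$. For $j\ge1$, let $\eta_j$ have density $y\mapsto1+\lambda\operatorname{sign}\cos(2\pi jy)$. Let $\cD$ consist of all $\eta_j$, $j\ge0$, and of the Bernoulli distributions with rational mean in $(1/4,1/2)$. Bi-optimality holds if and only if $\lambda\le\sqrt3/2$.

(ii) Let $\cD$ consist of the uniform distributions on finite unions of non-degenerate intervals with rational endpoints. Bi-optimality fails. Indeed, $\Kinf^\cD(\eta_0,2/3)=\infty$, while $\Psi_T(\eta_0,2/3)\ge(\ln T)/(2\ln6)-O(1)$.
\end{proposition}

\section{Standard and Elementary Tools}\label{sec:tools}

Whenever a pair $(\nu,x)$ with $\Ed(\nu)<x\le1$ is fixed, we write
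\[
\Delta=x-\Ed(\nu),\qquad\gamma=\Delta^2/8,\qquad n_T=\lceil(2/\gamma)\ln T\rceil,\qquad\kappa=1/\Kinf^\cD(\nu,x).
\]
For a sub-optimal arm $a$, these symbols refer to the pair $(\nu_a,\mu^\star)$.

\subsection{Deviations of the MOSS Index}

The calculation below follows \cite[Appendix~A]{GHMS}, with the larger exploration bonus of \cite{AB}.

\begin{lemma}\label{lem:moss}
Let $\hat\mu_n$ be the empirical means of an i.i.d.\ sequence in $[0,1]$ with mean $\mu$. For $s\ge1$ and $u>0$,
\begin{align}
\E\Bigl[\sup_n\bigl(\mu-\hat\mu_n-w_n(s)\bigr)^+\Bigr]&\le3.7/\sqrt s,\label{eq:m1}\\
\sum_{n\ge1}\E\Bigl[\bigl(\hat\mu_n+w_n(s)-\mu-s^{-1/2}\bigr)^+\Bigr]&\le3.3\sqrt s,\label{eq:m2}\\
\P\bigl[\exists n:\hat\mu_n+w_n(s)<\mu-u\bigr]&\le s^{-2}\sum_{n\ge1}n^2e^{-2nu^2}.\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Hoeffding's maximal inequality \cite{Hoe} states that for $N>0$,
\begin{equation}\label{eq:hoeffding}
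\P\bigl[\exists n\ge N:\mu-\hat\mu_n\ge u\bigr]\le e^{-2Nu^2}.
\end{equation}
Integration gives $\E[\sup_{n\ge N}(\mu-\hat\mu_n-v)^+]\le\sqrt{\pi/(8N)}\,e^{-2Nv^2}$ for $v\ge0$. The same bounds hold for upper deviations.

On the range $s2^{-k-1}\le n<s2^{-k}$, where $k\ge0$, we have $w_n(s)^2\ge2^kk(\ln2)/s$. Summing over these ranges and the range $n\ge s$ bounds the left side of \eqref{eq:m1} by
\[
\sqrt{\frac\pi{8s}}\Bigl(1+\sum_{k\ge0}2^{(k+1)/2}\,2^{-k}\Bigr)\le\frac{3.7}{\sqrt s}.
\]
The left side of \eqref{eq:m2} is at most
\[
\int_0^\infty\sqrt{\frac\pi{8y}}\,e^{-2y/s}\dd y+\int_0^s\sqrt{\frac{\ln(s/y)}y}\dd y=\Bigl(\frac\pi4+\sqrt{2\pi}\Bigr)\sqrt s .
\]
Finally, \eqref{eq:m3} is a union bound, since $e^{-2n(u+w_n(s))^2}\le(n/s)^2e^{-2nu^2}$.
\end{proof}

\subsection{Change of Measure}

The event $\{N_a(T)\le n\}$ depends on the rewards of arm $a$ only through the first $n$ of them. The next lemma is the argument of \cite{LR}; see \cite{SAE} for exponents $\theta<1$.

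\begin{lemma}\label{lem:LR}
Let $a$ be sub-optimal, and let $\nu'$ satisfy $\Ed(\nu')>\mu^\star$ and $k=\KL(\nu_a,\nu')<\infty$. Let $\P'$ and $\E'$ refer to the problem in which $\nu_a$ is replaced by $\nu'$. If $\E'[T-N_a(T)]\le T^{1-\theta+o(1)}$ for some $\theta>0$, then for all $\varepsilon\in(0,1)$,
\[
\P\bigl[N_a(T)\le(1-\varepsilon)\theta(\ln T)/k\bigr]\to0 .
\]
Consequently, at a problem in $\cD$, a uniformly fast convergent strategy has $\E[(\kappa-N_a(T)/\ln T)^+]\to0$, and an optimal strategy has $N_a(T)/\ln T\to\kappa$ in $L^1$.
\end{lemma}

\begin{proof}
Let $n=\lfloor(1-\varepsilon)\theta(\ln T)/k\rfloor$, and let $\Lambda_n$ be the log-likelihood ratio of $\nu_a$ against $\nu'$ on $X_{a,1},\dots,X_{a,n}$. Then
\[
\P[N_a(T)\le n]\le\P\bigl[\Lambda_n>(1-\varepsilon/2)\theta\ln T\bigr]+T^{(1-\varepsilon/2)\theta}\,\P'[N_a(T)\le n].
\]
The first term vanishes by the law of large numbers. The second vanishes because $\P'[N_a(T)\le n]\le T^{-\theta+o(1)}$ by Markov's inequality. The first consequence follows by taking $\theta=1$, letting $\nu'$ range over $\cD_{>\mu^\star}$, and using bounded convergence. The second follows from $|y-\kappa|=(y-\kappa)+2(\kappa-y)^+$.
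\end{proof}

\subsection{Facts on Divergences and Tests}\label{sec:KL}

We use the variational formula \cite[Lemma~6.2.13]{DZ}
\begin{equation}\label{eq:DV}
\KL(\nu,\nu')=\sup_{f\text{ continuous}}\Bigl\{\int f\dd\nu-\ln\int e^f\dd\nu'\Bigr\},
\end{equation}
and the following consequence of data processing, valid for all probability measures $P,P'$ and events $S$:
\begin{equation}\label{eq:fano}
P(S)\ln\frac1{P'(S)}\le\KL(P,P')+\ln2 .
\end{equation}
The next two lemmas are of a classical type; compare \cite{Barron} for the first and \cite{RRb} for the second.

\begin{lemma}\label{lem:mixture}
If $\KL(\nu,Q)<\infty$, then $\max_{n\le N}\KL(\nu\on,\overline Q_n)=o(N)$.
\end{lemma}

\begin{proof}
We have $\KL(\nu,Q_i)=\KL(\nu,Q)-\int f_i\dd\nu+\ln\int e^{f_i}\dd Q$. By \eqref{eq:DV}, the infimum of this over $i$ is $0$. Moreover, $\KL(\nu\on,\overline Q_n)\le n\KL(\nu,Q_i)+i\ln2$ for each $i$.
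\end{proof}

\begin{lemma}\label{lem:compact}
Let $\Ed(\nu)<x\le1$ and $0<c<\Kcl(\nu,x)$. There is an index $j$ with the following properties. Under $\nu$, almost surely, the $n$--sample lies in $B_{j,n}$ for all large $n$. For all $n$,
\[
(\nu')\on(B_{j,n})\le e^{-cn}\ \text{ if }\nu'\in\cM_{>x},\qquad
(\nu')\on(B_{j,n})\le e^{-\gamma n}\ \text{ if }\Ed(\nu')\ge x-\Delta/2 .
\]
\end{lemma}

\begin{proof}
Take $\nu'$ in the closure of $\cM_{>x}$. By \eqref{eq:DV}, after adding a constant and approximating uniformly, some $f_i$ satisfies
\[
\int f_i\dd\nu>0\qquad\text{and}\qquad\int e^{f_i}\dd\nu'<e^{-c}.
\]
The second condition is weakly open in $\nu'$. The closure is compact, so finitely many $f_i$ serve for all its elements. The same argument applies, with $\gamma$ in place of $c$, to the compact set $\{\nu':\Ed(\nu')\ge x-\Delta/2\}$, on which $\KL(\nu,\cdot)\ge\Delta^2/2>\gamma$ by Pinsker's inequality. Let $F_j$ be the union of the two finite families. The strong law of large numbers and Chernoff's bound give the claims.
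\end{proof}

We can now verify \eqref{eq:chain}. Its first inequality is Pinsker's, and its second follows from Lemma~\ref{lem:compact}. For the third, suppose that $r_x(S_n)\le e^{-cn}$ and $\nu\on(S_n)\to1$. Each $\nu'\in\cM_{>x}$ has $(\nu')\on(S_n)=O(e^{-cn})$, so $c\le\KL(\nu,\nu')$ by \eqref{eq:fano}. The last inequality holds because $\cD\subseteq\cM$.

A few extra observations reduce the risk of a test and allow its threshold to be lowered.

\begin{lemma}\label{lem:pad}
Let $C_m\subseteq[0,1]^m$ be the set of samples with average at most $\Ed(\nu)+\Delta/4$. For all Borel $S\subseteq[0,1]^n$ and $h\in[0,\Delta/2]$,
\[
r_{x-h}(S\times C_m)\le\bigl(r_x(S)+h\bigr)e^{-\gamma m},\qquad
\nu^{\otimes(n+m)}\bigl((S\times C_m)^c\bigr)\le\nu\on(S^c)+e^{-\gamma m}.
\]
In addition, $\sum_{n\ge n_T}\beta_n(\nu,x,T^{-1/2})=O(1)$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $\nu^{\otimes m}(C_m^c)\le e^{-\gamma m}$, and $(\nu')^{\otimes m}(C_m)\le e^{-\gamma m}$ whenever $\Ed(\nu')\ge x-\Delta/2$. Together with $(\Ed(\nu')-x+h)^+\le(\Ed(\nu')-x)^++h$, this proves the two bounds. For $n\ge n_T$ we have $r_x(C_n)\le e^{-\gamma n}\le T^{-1/2}$, so $\beta_n(\nu,x,T^{-1/2})\le e^{-\gamma n}$.
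\end{proof}

\section{Proof of the Distribution-Free Bound: Theorem~\ref{th:free}}\label{sec:free}

\emph{Part 1: The sets $S_{n,\ell}(z)$.}
The objective \eqref{eq:objective} vanishes at the empty set, so $r_z(S^0_{n,\ell}(z))\le2\delta_{n,\ell}$. By subadditivity,
\begin{equation}\label{eq:size}
r_z\bigl(S_{n,\ell}(z)\bigr)\le(n+2)\delta_{n,\ell}\le3n\,\delta_{n,\ell}.
\end{equation}
Now let $B$ be any Borel set. Comparing the objective at $S^0_{n,\ell}(z)$ and at $S^0_{n,\ell}(z)\cup B$ gives
\begin{equation}\label{eq:absorb}
\overline Q_n\bigl(B\setminus S_{n,\ell}(z)\bigr)\le r_z(B)/\delta_{n,\ell}+e^{-n}.
\end{equation}
Thus $S_{n,\ell}(z)$ nearly contains every set of much smaller risk. This will be used in Section~\ref{sec:dep}.

\medskip\noindent\emph{Part 2: The bisection.}
For $v\in[0,1)$, consider the deterministic bisection that keeps the left half exactly when the midpoint exceeds $v$. Let $\mathcal Z_\ell(v)$ be the set of its $\ell$ midpoints. Its final right endpoint lies in $(v,v+2^{-\ell}]$. If the actual bisection first departs from it at a midpoint $z\le v$, then $V_{n,\ell}\le v$. If it first departs at a midpoint $z>v$, then $V_{n,\ell}>v$. Therefore
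\begin{align}
\{V_{n,\ell}\le v\}&\subseteq\bigcup_{z\in\mathcal Z_\ell(v),\ z\le v}S_{n,\ell}(z),\label{eq:bis1}\\
\{V_{n,\ell}>v+2^{-\ell}\}&\subseteq\bigcup_{z\in\mathcal Z_\ell(v),\ z>v}S_{n,\ell}(z)^c.\label{eq:bis2}
\end{align}
Let $\ell=\ell_t$ and $\alpha=2^{-\ell/2}/(8\ell^2)$. Since $\nu_{a^\star}\in\cM$, \eqref{eq:size}, \eqref{eq:bis1} and a union bound over the values of $N_{a^\star}(t)$ give, for $u>0$,
\[
\P\bigl[V_{a^\star}(t)\le\mu^\star-u\bigr]\le\sum_{n\ge1}\frac{3n\ell\,\delta_{n,\ell}}u\le\frac\alpha u .
\]
We integrate $\min\{1,\alpha/u\}$ over $(0,1)$ and use $1+\ln(1/\alpha)\le4\ell^2$. This yields
\begin{equation}\label{eq:Vrisk}
\E\bigl[(\mu^\star-V_{a^\star}(t))^+\bigr]\le\alpha\bigl(1+\ln(1/\alpha)\bigr)\le\frac1{2\sqrt t}.
\end{equation}

\noindent\emph{Part 3: The regret.}
The first $K$ rounds cost at most $K-1$, so assume $T>K$. We use the decomposition of \cite{BL,GHMS}. For $t\ge K$,
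\[
\min\{\UM_{a^\star}(t),V_{a^\star}(t)\}\le U_{a^\star}(t)\le U_{A_{t+1}}(t)\le\UM_{A_{t+1}}(t),
\]
and hence
\[
\mu^\star-\mu_{A_{t+1}}\le\bigl(\mu^\star-\UM_{a^\star}(t)\bigr)^++\bigl(\mu^\star-V_{a^\star}(t)\bigr)^++\bigl(\UM_{A_{t+1}}(t)-\mu_{A_{t+1}}\bigr).
\]
Take expectations and sum over $K\le t<T$. By \eqref{eq:m1}, the first terms contribute at most $7.4\sqrt{KT}$. By \eqref{eq:Vrisk}, the second terms contribute at most $\sqrt T$. For the third terms, each pair $(a,n)$ equals $(A_{t+1},N_{A_{t+1}}(t))$ at most once, and $w_n$ is non-decreasing. By \eqref{eq:m2}, they contribute at most
\[
\sqrt{KT}+\sum_{a=1}^K\sum_{n\ge1}\E\Bigl[\bigl(\hat\mu_{a,n}+w_n(T/K)-\mu_a-\sqrt{K/T}\bigr)^+\Bigr]\le4.3\sqrt{KT}.
\]
The total is at most $13\sqrt{KT}$.\qed

\section{Proof of the Distribution-Dependent Bound: Theorem~\ref{th:dep}}\label{sec:dep}

We start with a lemma that is used again in Appendix~\ref{app:attain}. Let $\rho_\ell=\ell\,2^{-\ell/2}$. Note that for a non-negative, non-decreasing process $N$,
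\begin{equation}\label{eq:sublinear}
\E[N(t)]=O(\ln t)\quad\Longrightarrow\quad N(t)/t\to0\ \text{ almost surely},
\end{equation}
because $\sum_k2^{-k}N(2^k)$ then has finite expectation.

\begin{lemma}\label{lem:generic}
Consider an index policy with $U_b(t)\le\UM_b(t)$ for all arms $b$, with equality for the leader. Assume that for every $u>0$,
\begin{equation}\label{eq:hyp}
\sum_{t=K}^{T-1}\P\Bigl[\max_bU_b(t)<\mu^\star-u\Bigr]=o(\ln T).
\end{equation}
Then every sub-optimal arm $a$ satisfies
\begin{equation}\label{eq:trunc}
\E[N_a(T)]\le\sum_{n=1}^{n_T}\P[N_a(T)>n]+o(\ln T).
\end{equation}
Moreover, there is an almost surely finite time $\tau$ such that, for all $t\ge\tau$, the leader is optimal and $\max_bU_b(t)>\mu^\star-\rho_{\ell_t}$.
\end{lemma}

\begin{proof}
Suppose that $t<T$, $A_{t+1}=a$ and $N_a(t)=n\ge n_T$. Then $w_n(t/K)\le\Delta/4$. So either $\max_bU_b(t)<\mu^\star-\Delta/2$, or $\hat\mu_{a,n}\ge\mu_a+\Delta/4$. Each $n$ occurs at most once, and thus
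\[
\E\bigl[(N_a(T)-n_T)^+\bigr]\le o(\ln T)+\sum_ne^{-\gamma n}.
\]
This proves \eqref{eq:trunc}. In particular $\E[N_a(T)]=O(\ln T)$. The leader has at least $t/K$ pulls, so it is eventually optimal by \eqref{eq:sublinear}. Its index is at least its empirical mean. By \eqref{eq:hoeffding} and $2^{\ell_t}\le2t$, each arm $b$ satisfies
\[
\P\bigl[\exists n\ge t/K:\hat\mu_{b,n}\le\mu_b-\rho_{\ell_t}\bigr]\le e^{-\ell_t^2/K}.
\]
These probabilities are summable in $t$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

We now fix a problem in $\cD$ and analyze Duel-Switch. Each copy $\pi^{ab}$ has the law of $\pi$ on the two-armed problem $(\nu_a,\nu_b)$, so Lemma~\ref{lem:LR} applies to it.

\medskip\noindent\emph{Part 1: Duel-Switch satisfies \eqref{eq:hyp}.}
Consider first the rounds in which some optimal arm is the leader or is requested. That arm uses its MOSS index. By \eqref{eq:m3}, these rounds contribute $O(1)$ to \eqref{eq:hyp}.

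In every other round $t$, the leader $b$ is sub-optimal and $a^\star$ is not requested. By \eqref{eq:duel}, the number of such rounds $t<T$ with a given leader $b$ is at most
\[
Y_T=\#\bigl\{t\le T:\ N_b^{a^\star b}(t)\ge t/K\bigr\}.
\]
Since $\pi$ is optimal, \eqref{eq:sublinear} shows that $\sup_TY_T<\infty$ almost surely. Also $Y_T\le KN_b^{a^\star b}(T)$, because every $t$ counted in $Y_T$ is at most this number. By Lemma~\ref{lem:LR}, the ratios $N_b^{a^\star b}(T)/\ln T$ converge in $L^1$, so they are uniformly integrable. Hence $Y_T/\ln T$ is uniformly integrable and tends to $0$ almost surely. We get $\E[Y_T]=o(\ln T)$, which proves \eqref{eq:hyp}.

\medskip\noindent\emph{Part 2: Reduction to a single sample.}
Fix a sub-optimal arm $a$ and write $(\nu,x)=(\nu_a,\mu^\star)$. Fix $\varepsilon>0$ and let $m=\lceil\varepsilon\ln T\rceil$. From now on $m<n\le n_T$. All $o(1)$ terms, and all statements made for large $T$, are uniform in $n$. Define
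\[
G_n=\bigcup_{\log_2n\le\ell\le\ell_T}\{V_{n,\ell}>x-\rho_\ell\}\ \subseteq[0,1]^n .
\]
If $N_a(T)>n$, there is a round $t$ with $\max\{n,K\}\le t<T$, $A_{t+1}=a$ and $N_a(t)=n$. If in addition $\tau\le n$, the leader $b$ at that round is optimal and $U_a(t)>x-\rho_{\ell_t}$. Then either $a$ is requested or $V_a(t)>x-\rho_{\ell_t}$. By \eqref{eq:duel},
\[
\P[N_a(T)>n]\le\P[\tau>n]+\sum_{b\text{ optimal}}\P\bigl[N_a^{ab}(T)>n\bigr]+\nu\on(G_n).
\]
By Lemma~\ref{lem:LR}, $N_a^{ab}(T)/\ln T\to\kappa$ in probability for each optimal $b$. Therefore
\begin{equation}\label{eq:reduction}
\P[N_a(T)>n]\le\nu\on(G_n)+o(1)\qquad\text{for }n>\kappa\ln T+m .
\end{equation}

\noindent\emph{Part 3: Comparison with a test designed for $(\nu,x)$.}
For large $T$, every $\ell$ in the definition of $G_n$ has $2\rho_\ell\le\Delta/2$. Apply \eqref{eq:bis2} with $v=x-2\rho_\ell$, noting that $v+2^{-\ell}\le x-\rho_\ell$. We obtain
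\begin{equation}\label{eq:cover}
G_n\subseteq\bigcup_{(\ell,z)\in I}S_{n,\ell}(z)^c ,
\end{equation}
where $I$ is a deterministic set of at most $\ell_T^2$ pairs, each with $\ell\le\ell_T$, $2\rho_\ell\le\Delta/2$ and $z>x-2\rho_\ell$.

Suppose that, for some fixed $\zeta>0$, a set $B\subseteq[0,1]^n$ satisfies
\begin{equation}\label{eq:good}
r_{x-h}(B)\le\bigl(T^{-1/2}+h\bigr)T^{-\zeta}\qquad\text{for all }h\in[0,\Delta/2].
\end{equation}
We have $2^{\ell/2}\le\sqrt{2T}$, and both $\ell$ and $n$ are $O(\ln T)$. So for large $T$ and all $(\ell,z)\in I$,
\begin{equation}\label{eq:ratio}
\frac{r_z(B)}{\delta_{n,\ell}}\le48\,\ell^3n^3\bigl(\sqrt2+2\ell\bigr)T^{-\zeta}\le T^{-\zeta/2}.
\end{equation}
The two bounds of the theorem come from two choices of $B$.

\medskip\noindent\emph{Part 4: Proof of \eqref{eq:dep1}.}
Let $\kappa_1=\max\{\kappa,1/(2\Kcl(\nu,x))\}$. Choose $c<\Kcl(\nu,x)$ with $c(\kappa_1+\varepsilon)>1/2$, and take $j$ from Lemma~\ref{lem:compact}. For $h\in[0,\Delta/2]$, that lemma gives
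\[
r_{x-h}(B_{j,n})\le\max\{e^{-cn},\,he^{-\gamma n}\}.
\]
If $n>\kappa_1\ln T+m$, then $B_{j,n}$ satisfies \eqref{eq:good} with $\zeta=\min\{c(\kappa_1+\varepsilon)-1/2,\ \gamma\varepsilon\}$. For large $T$ we also have $j\le n$. By \eqref{eq:ratio} and the definition of $S_{n,\ell}(z)$, the set $B_{j,n}$ is then contained in $S_{n,\ell}(z)$ for all $(\ell,z)\in I$. By \eqref{eq:cover},
\[
\nu\on(G_n)\le\nu\on(B_{j,n}^c)=o(1).
\]
In \eqref{eq:trunc}, bound the terms with $n\le\kappa_1\ln T+m$ by $1$ and the other $O(\ln T)$ terms by \eqref{eq:reduction}. This gives $\E[N_a(T)]\le(\kappa_1+\varepsilon)\ln T+o(\ln T)$. Since $\varepsilon$ is arbitrary, \eqref{eq:dep1} follows.

\medskip\noindent\emph{Part 5: Proof of \eqref{eq:dep2}.}
Choose $S\subseteq[0,1]^{n-m}$ with $r_x(S)\le T^{-1/2}$ whose miss probability under $\nu$ is within $1/T$ of $\beta_{n-m}(\nu,x,T^{-1/2})$. Let $B=S\times C_m$. By Lemma~\ref{lem:pad}, $B$ satisfies \eqref{eq:good} with $\zeta=\gamma\varepsilon$, and
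\[
\nu\on(B^c)\le\beta_{n-m}(\nu,x,T^{-1/2})+o(1).
\]
By \eqref{eq:absorb}, \eqref{eq:cover} and \eqref{eq:ratio}, for large $T$,
\[
\overline Q_n(B\cap G_n)\le\ell_T^2\bigl(T^{-\zeta/2}+T^{-\varepsilon}\bigr)\le T^{-\zeta/4}.
\]
Since $\KL(\nu,Q)<\infty$, Lemma~\ref{lem:mixture} and \eqref{eq:fano} give
\[
\nu\on(B\cap G_n)\le\frac{o(\ln T)+\ln2}{(\zeta/4)\ln T}=o(1).
\]
Hence $\nu\on(G_n)\le\beta_{n-m}(\nu,x,T^{-1/2})+o(1)$. Substituting into \eqref{eq:reduction} and \eqref{eq:trunc}, we obtain
\[
\E[N_a(T)]\le\kappa\ln T+m+\sum_{n>\kappa\ln T+m}\beta_{n-m}(\nu,x,T^{-1/2})+o(\ln T)
=\Psi_T(\nu,x)+\varepsilon\ln T+o(\ln T).
\]
Since $\varepsilon$ is arbitrary, the proof is complete.\qed

\section{Proofs of the Lower Bound and of the Criterion}\label{sec:lower}

\subsection{Proof of Theorem~\ref{th:lower}}

Let $C\ge1$ be such that $R_T\le C\sqrt T$ for all $T$ and all problems in $\cM$. Write $\beta_n(\delta)=\beta_n(\nu_a,\mu^\star,\delta)$. Take $T$ so large that $n_T\le T/2$, and let $1\le n\le n_T$.

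For $y\in[0,1]^n$, let $\phi(y)$ be the probability that $N_a(T)\le n$ when the first $n$ rewards of arm $a$ are $y$. The probability is taken over the other arms and the seed, so $\phi$ does not depend on $\nu_a$. Replace $\nu_a$ by some $\nu'\in\cM_{>\mu^\star}$. Each pull of another arm now costs at least $\Ed(\nu')-\mu^\star$, so
\[
\bigl(\Ed(\nu')-\mu^\star\bigr)\,\frac T2\int\phi\dd(\nu')\on\le C\sqrt T .
\]
Fix $\varepsilon\in(0,1)$ and let $S=\{\phi\ge\varepsilon\}$. Markov's inequality gives $r_{\mu^\star}(S)\le2C/(\varepsilon\sqrt T)$. Since $\phi\le\mathbf 1_S+\varepsilon$, we also have $\P[N_a(T)>n]\ge\nu_a\on(S^c)-\varepsilon$. Choose an integer $m$, independent of $T$, with $e^{-\gamma m}\le\varepsilon/(2C)$. Lemma~\ref{lem:pad} with $h=0$ gives $r_{\mu^\star}(S\times C_m)\le T^{-1/2}$, and thus
\[
\P[N_a(T)>n]\ge\beta_{n+m}(T^{-1/2})-2\varepsilon .
\]
Now write $\E[N_a(T)]=\sum_{n\ge0}\P[N_a(T)>n]$. By Lemma~\ref{lem:LR}, the terms with $n\le\kappa\ln T$ sum to at least $\kappa\ln T-o(\ln T)$. By the last display and the last claim of Lemma~\ref{lem:pad}, the terms with $\kappa\ln T<n\le n_T$ sum to at least
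\[
\sum_{n>\kappa\ln T}\beta_n(T^{-1/2})-m-O(1)-2\varepsilon n_T .
\]
As $n_T=O(\ln T)$ and $\varepsilon$ is arbitrary, the theorem follows.\qed

\subsection{Proofs of Theorem~\ref{th:criterion} and Corollary~\ref{cor}}

We first show that at every relevant pair,
\begin{equation}\label{eq:equiv}
\Psi_T(\nu,x)=\kappa\ln T+o(\ln T)\quad\Longleftrightarrow\quad\Kinf^\cD(\nu,x)\le2\Kw(\nu,x).
\end{equation}
Omit $(\nu,x)$ from the notation. The terms of the sum in \eqref{eq:Psi} lie in $[0,1]$ and are non-increasing in $n$, and those beyond $n_T$ contribute $O(1)$. So the left side of \eqref{eq:equiv} holds if and only if
\begin{equation}\label{eq:middle}
\beta_{\lceil\kappa'\ln T\rceil}(T^{-1/2})\to0\qquad\text{for every }\kappa'>\kappa .
\end{equation}
Assume \eqref{eq:middle}, and let $0<c<\Kinf^\cD/2$. Choose $\kappa'\in(\kappa,1/(2c))$ and put $T=\lceil e^{2cn}\rceil$. For large $n$ we have $\lceil\kappa'\ln T\rceil\le n$ and $T^{-1/2}\le e^{-cn}$. Hence $\beta_n(e^{-cn})\to0$, and so $\Kw\ge\Kinf^\cD/2$.

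Conversely, assume that $\Kw\ge\Kinf^\cD/2$, and let $\kappa'>\kappa$. Then $c=1/(2\kappa')$ is smaller than $\Kw$. For $n=\lceil\kappa'\ln T\rceil$ we get $\beta_n(T^{-1/2})\le\beta_n(e^{-cn})\to0$. This proves \eqref{eq:equiv}.

\medskip
In Theorem~\ref{th:criterion}, (a) clearly implies (b). Under (b), the model is attainable. The strategy in (b) is uniformly fast convergent, because $\kappa<\infty$ by \eqref{eq:chain}. Every relevant pair arises from a two-armed problem in $\cD$, and Theorem~\ref{th:lower} gives $\Psi_T\le\kappa\ln T+o(\ln T)$ there. Thus (c) follows from \eqref{eq:equiv}.

Under (c), run Duel-Switch with an optimal $\pi$. Theorem~\ref{th:free} gives the worst-case bound. If $\cD$ has finite entropy, take $Q$ from that definition; optimality then follows from \eqref{eq:dep2} and \eqref{eq:equiv}. If $\cM$ is regular, then $\Kcl=\Kw$ at all relevant pairs by \eqref{eq:chain}, and optimality follows from \eqref{eq:dep1}. This proves (a).\qed

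\medskip
Part (i) of Corollary~\ref{cor} follows from Proposition~\ref{prop:attain} and Theorem~\ref{th:criterion}, since $\Kw=\Kinf^\cD$ in that case. In part (ii), the model $\pset$ is regular, so \eqref{eq:dep1} gives the upper bound. The lower bound is Lemma~\ref{lem:LR}, used with $\theta=1$ for $\nu'\in\cD$ and with $\theta=1/2$ for $\nu'\in\pset$.\qed

\section{Reflections on the Criterion and on the Strategy}\label{sec:reflections}

\subsection{Why a Factor Two, and Why a Weight?}\label{sec:weight}

Fast convergence asks the player to rule out each alternative with error about $1/T$, but only from a time that may depend on the alternative. The worst-case bound tolerates a weighted error of about $1/\sqrt T$, but it concerns all alternatives at once. The ratio of the two exponents is the factor $2$. In Duel-Switch, the duels take care of the first requirement and the bound $V_a(t)$ takes care of the second.

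The weight matters because an alternative with a very small gap is harmless for a long time. To see this, take the distributions of Proposition~\ref{prop:examples}(i) and let $k_\lambda=\ln2-\frac12\ln(1-\lambda^2)$. For $j\ge1$, let $\tilde\eta_j$ be the mixture of $\eta_j$, with weight $1-e^{-j}$, and of the point mass at $1$. Let $\cD=\cM$ consist of $\eta_0$, $\Ber(1/2)$ and the $\tilde\eta_j$.

At the pair $(\eta_0,1/2)$, the computations of Appendix~\ref{app:examples} show that $\Kinf^\cD=k_\lambda$ and that the exponent \eqref{eq:Kw} defined without the weight is at most $\ln2$. With the weight, only the indices $j\le cn$ can produce a risk above $e^{-cn}$. For $c<k_\lambda$, accept the samples in $[0,1/2]^n$ whose log-likelihood ratios of $\eta_0$ against all these $\tilde\eta_j$ are at least $cn$. The risk is at most $e^{-cn}$. Under $\eta_0$ the summands are uniformly bounded and have means at least $k_\lambda$, so the miss probability vanishes by Hoeffding's inequality and a union bound. Hence $\Kw=k_\lambda$.

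At all other relevant pairs, $\cD_{>x}$ is finite and $\Kw=\Kinf^\cD$. This model is therefore bi-optimal for every $\lambda$. A criterion based on the unweighted exponent would give the wrong answer for $\lambda>\sqrt3/2$.

\subsection{What Is Not Covered}

If $\cD$ does not have finite entropy and $\cM$ is not regular, we only know, for attainable $\cD$, that $\Kinf^\cD\le2\Kw$ is necessary and that $\Kinf^\cD\le2\Kcl$ is sufficient. The $o(\ln T)$ terms are not quantified, since they depend on $\pi$ and on the rate in Lemma~\ref{lem:mixture}. Finally, the sets $S_{n,\ell}(z)$ are defined by an optimization involving the whole model, and we make no claim of computational efficiency.

\appendix

\section{Attainable Models: Proof of Proposition~\ref{prop:attain}}\label{app:attain}

Here $\cM=\cD$.

\paragraph{Regularity.}
Let $\cD$ be weakly closed and convex. If $\cD_{>x}$ is empty, there is nothing to prove. Otherwise pick $\nu''\in\cD_{>x}$. Any $\nu'$ in the closure of $\cD_{>x}$ belongs to $\cD$ and has mean at least $x$. So $(1-\varepsilon)\nu'+\varepsilon\nu''\in\cD_{>x}$ for $\varepsilon\in(0,1)$, and
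\[
\Kinf^\cD(\nu,x)\le\KL(\nu,\nu')-\ln(1-\varepsilon).
\]
Letting $\varepsilon\to0$ proves regularity. On a fixed finite set, regularity holds because $\KL(\nu,\cdot)$ is continuous with values in $[0,\infty]$.

\paragraph{A strategy.}
Let $(\cD_t)$ be a non-decreasing sequence of subsets with union $\cD$. For $t\ge2$, define
\begin{align*}
x_{j,n}(t)&=\sup\Bigl\{\Ed(\nu'):\ \nu'\in\cD_t,\ (\nu')\on(B_{j,n})>\frac1{n^3\,t\ln^2t}\Bigr\},\\
W_{b,n}(t)&=\min\bigl\{x_{j,n}(t):\ j\le n,\ (X_{b,1},\dots,X_{b,n})\in B_{j,n}\bigr\},
\end{align*}
with $\sup\emptyset=0$ and $\min\emptyset=1$. Both are non-decreasing in $t$. After pulling each arm once, give the leader its MOSS index, and give each other arm $b$ the index
\[
\min\bigl\{\UM_b(t),\ W_{b,N_b(t)}(t)-\rho_{\ell_t}\bigr\}.
\]
Once $\nu_{a^\star}\in\cD_t$, a union bound over $n$ and $j\le n$ gives $\P[\exists n:W_{a^\star,n}(t)<\mu^\star]\le2/(t\ln^2t)$. Together with \eqref{eq:m3} and $\rho_{\ell_t}\to0$, this proves \eqref{eq:hyp}. As in Part~2 of Section~\ref{sec:dep}, Lemma~\ref{lem:generic} then gives, for a sub-optimal arm $a$,
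\[
\P[N_a(T)>n]\le\P[\tau>n]+\P[W_{a,n}(T)>\mu^\star].
\]
The left side is non-increasing in $n$. By \eqref{eq:trunc}, the strategy is thus optimal provided that, for every relevant pair $(\nu_a,\mu^\star)$ and every rational $\varepsilon>0$,
\begin{equation}\label{eq:goal}
\P[W_{a,n}(T)>\mu^\star]\to0\qquad\text{for }n=\lceil(\kappa+\varepsilon)\ln T\rceil .
\end{equation}

\paragraph{Regular models.}
Take $\cD_t=\cD$. Choose $c<\Kcl(\nu_a,\mu^\star)$ with $c(\kappa+\varepsilon)>1$, and take $j$ from Lemma~\ref{lem:compact}. For large $T$ we have $j\le n$ and $e^{-cn}\le1/(n^3T\ln^2T)$, so $x_{j,n}(T)\le\mu^\star$. The sample lies in $B_{j,n}$ with probability tending to $1$, which proves \eqref{eq:goal}.

\paragraph{Countable models.}
Enumerate $\cD$, and let $\cD^k$ consist of its first $k$ elements. Since $\cD^k$ is finite, the quantity $\Kcl$ computed from $\cD^k$ is at least $\Kinf^\cD$. The previous paragraph therefore gives \eqref{eq:goal} when $W$ is computed from a fixed $\cD^k$. There are countably many triples $(\nu_a,\mu^\star,\varepsilon)$. Choose $t_1<t_2<\cdots$ such that, with $\cD^k$, the probability in \eqref{eq:goal} is at most $1/k$ for all $T\ge t_k$ and for the first $k$ triples. Put $\cD_t=\cD^k$ for $t_k\le t<t_{k+1}$, and $\cD_t=\cD^1$ for $t<t_1$. Since $W_{a,n}(T)$ depends on this sequence only through $\cD_T$, \eqref{eq:goal} holds for every triple.\qed

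\section{The Examples: Proof of Proposition~\ref{prop:examples}}\label{app:examples}

We use the following observation. Suppose that distributions $P_j$ have uniformly bounded Lebesgue densities and that $P_j(J)\to P(J)$ for all intervals $J$. Then $P_j\on(S)\to P\on(S)$ for every Borel $S\subseteq[0,1]^n$. This is clear for finite unions of boxes, and it extends by approximation in Lebesgue measure.

\paragraph{Example (i).}
Each $\eta_j$ with $j\ge1$ is symmetric about $1/2$, so its mean is $1/2$. Its density takes each of the values $1\pm\lambda$ on half of $[0,1/2]$. Thus
\[
\KL(\eta_0,\eta_j)=\ln2-\tfrac12\ln(1-\lambda^2)=k_\lambda .
\]
The observation applies to $(\eta_j)$, with the uniform distribution on $[0,1]$ as limit. There are three kinds of relevant pairs.

If $x=1/2$, then $\cD_{>x}$ is empty and $\Kw=\infty$.

If $\nu=\Ber(q)$ and $x<1/2$, the closure of $\cD_{>x}$ consists of the Bernoulli distributions with mean in $[x,1/2]$ and of distributions with densities. Hence $\Kcl=\Kw=\Kinf^\cD=\KL(\Ber(q),\Ber(x))$.

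If $\nu=\eta_0$ and $x<1/2$, then $\Kinf^\cD=k_\lambda$. The set $(0,1/2]^n$ has $\eta_0\on$--probability $1$ and risk at most $2^{-n}$, so $\Kw\ge\ln2$. On the other hand, every Borel set $S$ satisfies
\[
r_x(S)\ge(1/2-x)\lim_j\eta_j\on(S)\ge(1/2-x)\,2^{-n}\,\eta_0\on(S).
\]
Hence $\Kw=\ln2$.

By Theorem~\ref{th:criterion}, bi-optimality holds if and only if $k_\lambda\le2\ln2$, that is, $\lambda\le\sqrt3/2$.

\paragraph{Example (ii).}
The uniform distribution on $[1/3,1]$ has mean $2/3$, so the pair $(\eta_0,2/3)$ is relevant. If $\nu'\in\cD$ and $\KL(\eta_0,\nu')<\infty$, the support of $\nu'$ contains $[0,1/2]$. At least half of its mass is then spread uniformly on that interval, so $\Ed(\nu')\le5/8$. This shows that $\Kinf^\cD(\eta_0,2/3)=\infty$.

Let $P_j$ be uniform on
\[
[3/4,1]\ \cup\ \bigcup_{i=0}^{j-1}\Bigl[\frac{10i}{20j},\frac{10i+1}{20j}\Bigr].
\]
It gives mass $5/6$ to $[3/4,1]$, so $\Ed(P_j)\ge35/48=2/3+1/16$. The observation applies with a limit $P\ge\eta_0/6$. Hence $r_{2/3}(S)\ge6^{-n}\eta_0\on(S)/16$ for all $S$, which gives
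\[
\beta_n(\eta_0,2/3,\delta)\ge1-16\cdot6^n\delta .
\]
In particular $\Kw(\eta_0,2/3)\le\ln6$, so bi-optimality fails. Taking $\delta=T^{-1/2}$ and summing over $n\le(\ln T)/(2\ln6)$ gives the bound on $\Psi_T$.\qed

\end{document}
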